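# Stalling of the Flow Deviation Method for the Maximum Concurrent Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Flow Deviation Method of Fratta, Gerla and Kleinrock alternates one Frank-Wolfe step with a magnification that uses up a fixed fraction $\theta$ of the spare capacity on the most loaded arc. We show that for every $\theta$ it fails to approach maximum throughput on a network with seven arcs. It also fails on every nondegenerate network where, after its last full step, it uses a path that no optimal flow uses. Among sequences of fractions bounded away from 1, we characterize those that give convergence on all networks. For networks with $m$ arcs ($m$ large, uncapacitated arcs allowed), the worst-case relative loss is $\Theta(\sqrt{m\theta})$ when $\theta\le m^{-3}$, and for $\theta=1/2$ the method may attain only an $O(m^{-1/5})$ fraction of the optimum.

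## 1 Introduction

In the *maximum concurrent flow problem* we are given a network with $m$ arcs and $k$ demands. We seek the largest $\Gamma^*$ such that all demands, multiplied by $\Gamma^*$, can be routed together within the capacities. Many approximation schemes are known; see [SM90], [PST95], [F00], [GK07], [Md10], and [DK26] for recent progress on explicit packing programs.

The flow deviation method [FGK73] is older than all of these and is a standard tool in network design [FGK14]. It maintains a strictly feasible flow and alternates two operations. A *magnification* scales the flow up until the most loaded arc has lost a fraction $\theta$ of its spare capacity; we call $\theta$ the *rate*. A *deviation* is a Frank-Wolfe step [FW56], along shortest paths, that reduces the queueing delay.

Bienstock and Raskina [BR02] obtained an approximation scheme from this method, with rate $1/2$, by making two changes. They replaced shortest paths with minimum-cost flows, and they repeated the deviation until a progress test fails. Their scheme reaches relative error $\epsilon$ after $O(km^3(\epsilon^{-2}+\log m))$ minimum-cost flow computations. They also report from [R01] that a version with single shortest path deviations and a retuned multiplier needs $O(k\rho^2m^5\epsilon^{-3})$ shortest path computations, where $\rho$ is the width. They conjecture that a refined algorithm can avoid $\rho$ while using only shortest paths.

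This leaves a basic question. Does the method converge as it was designed, with a fixed rate and one deviation per magnification? The convergence argument in [FGK73] is partial, and we have not found the question addressed elsewhere.

In this paper we show that it does not, and we determine what has to be changed.

1. For every fixed rate, and any bounded number of deviations per magnification, the method stalls below $\Gamma^*$ on a network with one commodity and seven arcs. More generally, on every nondegenerate instance it stalls if, after its last step of size 1, it uses a path that no optimal flow uses (Theorem 4.1).

2. Rates $\theta_0,\theta_1,\dots$ with $\sup\theta_t<1$ give convergence on every instance if and only if their sum diverges and their averages have limit inferior zero (Theorem 4.2).

3. For large $m$ and a fixed rate $\theta\le m^{-3}$, the worst-case relative loss is $\Theta(\sqrt{m\theta})$. A suitable fixed rate gives error $\epsilon$ after $O(km^{9/4}\epsilon^{-2}\log(2m/\epsilon))$ shortest path computations (Theorem 4.3). This improves the single-deviation bound above and removes the width.

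4. With rate $1/2$ the method is not even a constant-factor approximation: it can stall at $O(m^{-1/5})\Gamma^*$ (Theorem 4.4).

The examples behind items 3 and 4 use uncapacitated arcs to restrict the routes. Throughout, we assume exact arithmetic and an exact line search.

The Frank-Wolfe method is known to remove flow from bad vertices slowly [CC68], [GM86], but on a fixed problem it does converge. This includes barrier problems such as ours [CBP21], and for logarithmically homogeneous barriers there are bounds free of the width [ZF23]. The failure studied here comes from the interaction with magnification. It is akin to the jamming of feasible direction methods [W72]. Affine scaling also moves a fixed fraction of the way to the boundary: it converges for fractions up to $2/3$ [TM95] and can fail for $0.999$ [Ma97]. For flow deviation, no positive fraction is safe.

## 2 Definitions

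We are given a directed graph with $m$ arcs, capacities $u_e\in(0,\infty]$, and $k$ commodities with demands $d_j>0$. A *flow* with *throughput* $\gamma$ distributes $\gamma d_j$ over the simple paths of commodity $j$, for each $j$. The *share* of a path is the fraction of its commodity that it carries. A flow is *unsplit* if each commodity uses one path.

For a flow $x$ we write $x_e$ for the *load* of $e$, its total flow divided by $u_e$. The flow is feasible if all loads are at most 1. We assume that the maximum throughput $\Gamma^*$ of a feasible flow is positive and finite.

When all loads are less than 1, define the *slacks* $s_e=1-x_e$, the *prices* $y_e=s_e^{-2}$, and

$$s(x)=\min_e s_e,\qquad B(x)=\sum_e \frac1{s_e},\qquad Y(x)=\sum_e y_e .$$

The delay function of [FGK73] is $\sum_e x_e/(1-x_e)=B(x)-m$, and its gradient is $y$. We set $B=\infty$ if some load is at least 1. Clearly

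$$1/B\le s(x)\le m/B,\qquad B^2\le mY. \tag{1}$$

The *length* of arc $e$ is $y_e/u_e$. Let $w$ be an unsplit flow along shortest paths, with the same throughput $\gamma$ as $x$. The *gap* at $x$ is $G=\langle y,x-w\rangle\ge0$. We have $\langle y,x\rangle=Y-B$, and comparing $w$ with a scaled optimal flow gives $\langle y,w\rangle\le(\gamma/\Gamma^*)Y$. Hence

$$G\ \ge\ \delta Y-B\qquad\text{whenever }\gamma\le(1-\delta)\Gamma^*. \tag{2}$$

A path is *wasteful* if no optimal flow uses it. An instance is *nondegenerate* if no unsplit flow with throughput $\Gamma^*$ gives any arc a load of exactly 1.

Nondegeneracy is the typical case when there are several bottlenecks. Fix the graph and the demands, and let the capacities be finite. Then $\Gamma^*=\min_\pi\langle\pi,u\rangle$ over a finite set of dual solutions that does not depend on $u$. Degeneracy requires $D\langle\pi,u\rangle=u_e$ for an optimal $\pi$, an arc $e$, and a sum $D$ of demands. This equation defines a hyperplane unless $\pi$ is supported on $e$. So for almost every $u$, the instance is nondegenerate or has an optimal dual solution supported on a single arc.

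## 3 The central idea

A deviation with step-size $\sigma$ multiplies the share of a path by at least $1-\sigma$, and a magnification leaves shares unchanged. Unless some step has size 1, the method can therefore get rid of a wasteful path only if its step-sizes have an infinite sum.

On the other hand, each magnification increases the throughput by a factor of at least $1+\theta s(x)$. Since the throughput is bounded, the minimum slacks have a finite sum. We will see that near the optimum of a nondegenerate instance, each step-size is at most a constant times the minimum slack. The step-sizes then have a finite sum too, and a wasteful path keeps a positive share forever.

Our basic example, the network $N_7$, is a variant of the Braess network. One commodity, with demand 1, goes from vertex 1 to vertex 4.

- The arcs $e=(1,2)$ and $f=(3,4)$ have capacity 1.
- The arc $(2,3)$ has capacity 6.
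- There is a two-arc path from 2 to 4, and another from 1 to 3. These four arcs have capacity $3/2$.

There are three routes: $P$ uses $e$ but not $f$, $Q$ uses $f$ but not $e$, and $Z$ uses both. Thus $\Gamma^*=2$, the route $Z$ is wasteful, and the instance is nondegenerate. Under the lengths $1/u$, the route $Z$ has length $13/6$, while $P$ and $Q$ have length $14/6$.

The size of the loss has the following informal explanation. With $n$ parallel bottlenecks and relative error $\delta$, a deviation enlarges the slacks by a factor of about $1+\delta^2/n$. A magnification shrinks them by the factor $1-\theta$. Once $\delta$ falls below about $\sqrt{n\theta}$, the slacks decay geometrically and the flow freezes.

## 4 The algorithm

We follow the description of [FGK73] given in [BR02], and we let the rate $\theta_t\in[0,1)$ depend on the iteration. Zero rates allow several deviations between magnifications. Ties between paths are broken arbitrarily.

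**Algorithm FD**

**Step 0.** Route each commodity on a shortest path under the lengths $1/u_e$. Scale this flow to maximum load $1/2$, call it $x^0$, and set $t=0$.

**Step 1.** (Magnification.) Set $v^t=\mu_tx^t$, where $\mu_t=1+\theta_t\,s(x^t)/(1-s(x^t))$.

**Step 2.** (Deviation.) Let $w^t$ be an unsplit flow with the throughput of $v^t$, along shortest paths for the lengths at $v^t$. Set $x^{t+1}=v^t+\sigma_t(w^t-v^t)$, where $\sigma_t$ is the smallest minimizer of $B(x^{t+1})$ in $[0,1]$. Increase $t$ by one and go to **Step 1**.

**End.**

Write $\gamma_t$ for the throughput of $x^t$, and $B_t=B(x^t)$. The sequence $\gamma_t$ is nondecreasing, and the algorithm *stalls* if its limit $\gamma_\infty$ is less than $\Gamma^*$. A step is *full* if $\sigma_t=1$.

**Theorem 4.1** *Suppose there are $r\ge1$ and $\theta\in(0,1)$ such that every $r$ consecutive rates include one that is at least $\theta$. If the instance is nondegenerate, some iterate uses a wasteful path, and no later step is full, then the algorithm stalls. In particular, it stalls on $N_7$.*

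Full steps are impossible once $\gamma_t$ reaches the best throughput of a feasible unsplit flow. From then on, a single wasteful path forces a stall.

**Theorem 4.2** *Suppose $\sup_t\theta_t<1$. Then $\gamma_\infty=\Gamma^*$ on every instance if and only if*

$$\text{(a)}\ \ \sum_t\theta_t=\infty\qquad\text{and}\qquad\text{(b)}\ \ \liminf_{T\to\infty}\frac1T\sum_{t<T}\theta_t=0 .$$

*If either condition fails, the algorithm stalls on $N_7$.*

The proofs of the next two theorems are deferred to Sections 4.2–4.4.

**Theorem 4.3** *Let $\theta_t=\theta>0$ for all $t$.*

*(i) If $0<\epsilon<1$ and*

$$\theta\le\frac{\epsilon^2}{600\,m\,(2+(m\epsilon)^{1/4})},$$

*then $\gamma_t\ge(1-\epsilon)\Gamma^*$ after $O(m\theta^{-1}\log(2m/\epsilon))$ iterations.*

*(ii) There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$ and $\theta\le m^{-3}$, some instance with at most $m$ arcs has $\gamma_\infty\le(1-c\sqrt{m\theta})\Gamma^*$.*

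For $\theta\le m^{-3}$, part (i) bounds the relative loss by $60\sqrt{m\theta}$, so the two parts match up to a constant factor.

**Theorem 4.4** *Let $\theta_t=1/2$ for all $t$. For every large $m$, some instance with at most $m$ arcs has $\gamma_\infty=O(m^{-1/5})\,\Gamma^*$.*

### 4.1 Analysis of Algorithm FD

When discussing a single deviation we drop the index $t$. Unprimed quantities refer to $v=v^t$, and primed ones to $x'=x^{t+1}$. The line search gives $\langle y',w-v\rangle\le0$, with equality if $\sigma<1$. (If $\sigma=0$, the gap is zero.) In every case,

$$\langle y',\,w-x'\rangle=0. \tag{3}$$

**Lemma 4.5** *(i) Magnification $t$ reduces each slack by at most $\theta_ts(x^t)$. Hence $B_{t+1}\le B(v^t)\le B_t/(1-\theta_t)$. (ii) $\sum_t\theta_t/B_t<\infty$.*

*Proof.* Every load of $x^t$ is at most $1-s(x^t)$, which gives (i). By (1), $\theta_t/B_t\le\mu_t-1$. Part (ii) follows, since $\sum(\mu_t-1)\le\prod\mu_t\le\Gamma^*/\gamma_0$. ■

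**Lemma 4.6** *If $|w_e-1|\ge\eta>0$ for all arcs $e$, then $\sigma\le\sqrt m\,s(x')/\eta$.*

*Proof.* Assume $\sigma>0$. If $w_e<1$, then $s'_e\ge\sigma(1-w_e)\ge\sigma\eta$, and consequently $y'_e(1-w_e)\le1/(\sigma^2\eta)$. If $w_f>1$, then (3) gives

$$0\ \ge\ \sum_e y'_e(w_e-1)\ \ge\ \eta\,y'_f-\frac{m}{\sigma^2\eta}.$$

Hence $s'_f\ge\sigma\eta/\sqrt m$. ■

**Lemma 4.7** *If an iterate uses a wasteful path, no later step is full, and $\sum\sigma_t<\infty$, then the algorithm stalls.*

*Proof.* The product of the later factors $1-\sigma_t$ is positive, so every limit point of the iterates uses the path. Such a limit point is feasible, has throughput $\gamma_\infty$, and is not optimal. ■

**Lemma 4.8** *On $N_7$, every iterate uses $Z$, and no step is full once $\gamma_t\ge1$.*

*Proof.* Step 0 selects $Z$, and only a full step toward $P$ or $Q$ could empty it. Consider the strictly feasible flow $w$ that uses only $P$. Under the lengths at $w$, the route $P$ is longer than $Q$. It is also longer than $Z$, since its last two arcs have total length above $4/3$, while those of $Z$ have total length $7/6$. So if $v$ uses $Z$, the derivative of $B$ along the step is positive at $w$, and $\sigma<1$. The case of $Q$ is symmetric. Finally, no unsplit flow with throughput at least 1 is strictly feasible. ■

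*Proof of Theorem 4.1.* Given $t$, let $t^+\ge t$ be the first index with $\theta_{t^+}\ge\theta$. By Lemma 4.5(i), $B_{t^+}\le(1-\theta)^{-r}B_t$. Each index equals $t^+$ for at most $r$ values of $t$, so Lemma 4.5(ii) gives $\sum1/B_t<\infty$.

Suppose $\gamma_\infty=\Gamma^*$. There are finitely many choices of paths. By nondegeneracy, Lemma 4.6 therefore applies for all large $t$ with one fixed $\eta$. Together with (1) it gives $\sum\sigma_t<\infty$, and Lemma 4.7 yields a contradiction.

On $N_7$, either $\gamma_t<1$ for all $t$, or Lemma 4.8 provides the hypotheses. ■

*Proof of Theorem 4.2.* If (a) fails, then $B_t$ is bounded by Lemma 4.5(i), so the slacks are bounded away from zero. Scaling $x^t$ to maximum load 1 shows that $\gamma_t\le(1-s(x^t))\Gamma^*$. The algorithm thus stalls on every instance.

Suppose (b) fails and $\gamma_\infty=2$ on $N_7$. Let $b$ be the flow on $Z$, and let $S=s_e+s_f=2-\gamma-b$. Both $S$ and $b$ tend to zero. All arcs other than $e$ and $f$ have load at most $2/3$, and they contribute $O(1)$ to (3). For large $t$, equation (3) therefore excludes $Z$ as the route of $w$. If the route is $P$, it reads

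$$y'_e(\gamma-x'_e)-y'_fx'_f=O(1),$$

and the case of $Q$ is symmetric. Hence $y'_e/y'_f\to1$, and eventually $s(x^t)\ge S(x^t)/3$.

It follows that magnification $t$ multiplies $S$ by at most $1-\theta_t/3$. A deviation adds at most $\sigma b$ to $S$, and $\sigma=O(S')$ by Lemma 4.6, so it multiplies $S$ by at most $1+o(1)$. Thus

$$\ln S(x^T)\le-\tfrac13\sum_{t<T}\theta_t+o(T).$$

As (b) fails, $S$ decays exponentially and $\sum\sigma_t<\infty$. This contradicts Lemmas 4.7 and 4.8.

Now assume (a) and (b), and suppose that $\gamma_\infty=(1-\delta)\Gamma^*$ with $\delta>0$ on some instance. By Lemma 4.5, the decreases of the bounded sequence $1/B_t$ have a finite sum, so this sequence converges. By (a) and Lemma 4.5(ii), its limit is zero. Then (1) and (2) give $G\ge\delta Y/2$ at $v^t$ for large $t$.

Let $\omega\ge1$ bound all loads of unsplit flows with throughput at most $\Gamma^*$, and put $\kappa=\delta/(32\omega^2)$. For step-sizes up to $\kappa s(v)$, each price changes by at most $3\kappa\omega$ times its value. On this interval the derivative of $B$ along the step is at most $-G+3\kappa\omega^2Y\le-\delta Y/4$. Since $s(v)Y\ge B/m$, the deviation reduces $\ln B$ by at least $c'=\kappa\delta/(4m)$. Therefore

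$$\ln B_T\le\frac{\sum_{t<T}\theta_t}{1-\sup_t\theta_t}-c'T+O(1).$$

By (b) the right-hand side is unbounded below, while $B_T\ge m$. ■

### 4.2 Proof of Theorem 4.3(i)

A deviation blocked by an arc of small capacity may hardly reduce $B$. As in [GK07], we charge such a step to the price that it raises. Let $L(x)=\sum_e\ln(1/s_e)$. Then $0\le L\le B$, and magnification does not decrease $L$.

**Lemma 4.9** *Let $0<\delta\le1$. Suppose $v$ has throughput at most $(1-\delta)\Gamma^*$ and $B\ge4m/\delta$. Put $\Delta=B-B'$ and $K=6+4(m\delta)^{1/4}$. Then*

$$L'-L+(2K+1)\Delta\ \ge\ \delta/6 .$$

*Proof.* By (1) and (2), $G\ge3\delta Y/4\ge B$. Define

$$V=\sum_e|\ln(s'_e/s_e)|,\qquad V^+=\sum_e\max\{0,\ln(s'_e/s_e)\}.$$

Since $L'-L=V-2V^+$, it suffices to prove that $V^+\le K\Delta$ and $V+\Delta\ge\delta/6$.

Put $D_e=(s'_e-s_e)^2/(s_e{s'_e}^2)$ and $R=\langle y',s'-s\rangle$. The line search gives $R\ge0$, and direct calculation gives

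$$\Delta=R+\sum_eD_e,\qquad \sigma G=R+\sum_e(y_e-y'_e)(s'_e-s_e). \tag{4}$$

Let $J$ be the set of arcs with $s'_e>2s_e$. For $e\notin J$, the summand in the second sum equals $(1+s'_e/s_e)D_e\le3D_e$. For $e\in J$, it is at most $\sigma y_e$, and $D_e\ge1/(4s_e)$. Hence $\sum_{J}y_e\le16\Delta^2$, and

$$\sigma G\le3\Delta+16\sigma\Delta^2. \tag{5}$$

Suppose first that $\Delta<\sqrt B/6$. Then $16\Delta^2<G/2$, so (5) gives $\sigma G\le6\Delta$. In particular $\sigma<1$. Since $s'_e-s_e\le\sigma$ for all $e$, we have $V^+\le\sigma B\le6\Delta$. Each price changes by a factor of at most $\exp(2V)$, and $\langle y',w\rangle=\langle y',v\rangle$. Therefore $\langle y,w\rangle\ge\exp(-4V)\langle y,v\rangle$, which gives $4V\ge G/Y$. Thus $V\ge\delta/6$.

Suppose now that $\Delta\ge\sqrt B/6\ge\frac13\sqrt{m/\delta}$. Then $\Delta\ge\delta/6$. An arc in $J$ contributes at most $1/s_e\le4D_e$ to $V^+$. Any other arc contributes at most $|s'_e-s_e|/s_e\le2\sqrt{D_e}$. By the Cauchy-Schwarz inequality,

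$$V^+\le4\Delta+2\sqrt{m\Delta}\le K\Delta .\qquad ■$$

**Lemma 4.10** *Under the hypothesis of Theorem 4.3(i), if $\delta=1-\gamma_T/\Gamma^*\ge\epsilon$, then $B_T\le8m/\delta$.*

*Proof.* Put $H=4m/\delta$, and note that $B_0\le H$. Suppose $B_T>2H$. Let $t_1$ be the first index with $B_{t_1}>2H$, let $t_0$ be the last earlier index with $B_{t_0}\le H$, and put $N=t_1-t_0$.

For $t_0\le t<t_1$ we have $H<B(v^t)\le3H$, so each of these magnifications adds at most $3\theta H$ to $B$. The net increase of $B$ exceeds $H$. Consequently $3\theta N\ge1$, and the decreases $\Delta$ in these iterations sum to at most $3\theta HN$. Summing Lemma 4.9 gives

$$N\delta/6\ \le\ 3H+(2K+1)\,3\theta HN\ \le\ (2K+4)\,3\theta HN .$$

This says that $\theta\ge\delta^2/(576m(2+(m\delta)^{1/4}))$. The right-hand side increases with $\delta$, so the hypothesis on $\theta$ is contradicted. ■

Let $g_t=\gamma_t/\Gamma^*$. Step 0 minimizes the sum of the loads at its throughput, so $g_0\ge1/(2m)$, as in [BR02]. While $g_t\le1-\epsilon$, Lemma 4.10 and (1) give

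$$g_{t+1}\ge g_t+\frac{\theta}{8m}\,g_t(1-g_t).$$

Each such iteration multiplies $g_t/(1-g_t)$ by at least $1+\theta/(8m)$. This ratio starts above $1/(2m)$, and we are done when it reaches $1/\epsilon$. Part (i) is proved. ■

### 4.3 Proof of Theorem 4.3(ii)

Let $n=\lfloor m/14\rfloor$ and $a=\kappa\sqrt{n\theta}$, where $\kappa$ is a sufficiently small absolute constant and $m_0$ is sufficiently large. Then $na\le\kappa$ and $n^2\theta\le1/n$. The constants in $O(\cdot)$ below do not depend on $\kappa$, $n$ or $\theta$.

**The network.** There are $n$ vertex-disjoint *links* of capacity 1. There is also a *detour*, a path of $8n$ arcs of capacity $1+2a$.

- Commodity 1 has demand $n$. Its source is joined to the tail of each link, and the head of each link is joined to its sink.
- Commodity 2 has demand $a$ and two routes. The *direct* route traverses all the links in series, and the other traverses the detour.
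- Commodity 3 has demand 1, and its only route is the detour.

Commodities 1 and 2 have their own terminals, and all joining arcs are uncapacitated. There are $12n+3\le m$ arcs, and $\Gamma^*=1$. A shortest path for commodity 1 always contains exactly one link. Every detour arc has slack at least $a/(1+2a)\ge a/2$ in any feasible flow.

Let $S$ be the mean slack of the links. If $\beta$ is the share of the direct route, then

$$S=1-\gamma(1+a\beta). \tag{6}$$

We will show that $\beta\ge1/2$ at all times. Then $\gamma_\infty\le1/(1+a/2)$, which proves the claim.

**The early iterations.** Step 0 puts commodity 1 on one link and commodity 2 on the direct route. Suppose commodity 1 is spread evenly over $j<n$ links and the direct route is shortest. By convexity, the deviation spreads commodity 1 evenly over $j+1$ links, and it lowers the maximum load. During the first $n-1$ iterations the loads thus stay below $1/2+n\theta\le0.6$. The direct route then has length at most $6.25n$, and so it does remain shortest.

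After these iterations the links are equally loaded, and the detour arcs have slack at most $S+3a$. While $S\ge3a$, the direct route is strictly shortest, the gap is zero, and only magnifications change the flow. We therefore reach a flow $v^t$ with equal link loads, $\beta=1$ and $S\le4a$. Renumber the iterations so that this happens at $t=0$.

**One later iteration.** Write the link slacks as $S(1+\xi_j)$, so that $\sum_j\xi_j=0$, and put $q=\|\xi\|_2^2$. We prove by induction that every $v^t$ satisfies

$$S\le4a,\qquad q\le na. \tag{7}$$

Assume (7) for $v$. Then $\gamma=1-O(a)$ and $|\xi_j|\le\sqrt\kappa$. Commodity 1 selects a link $i$ with $\xi_i=h:=\max_j\xi_j$. Since the $\xi_j$ sum to zero, $h^2\ge q/n^2$.

Put $\tau=n\gamma\sigma/S$. Feasibility on link $i$ gives $\sigma(n\gamma-1)\le2S$, so $\tau\le3$. With $\mathbf e_i$ the $i$th unit vector, the deviation gives

$$\frac{S'}{S}\,\xi'=(1-\sigma)\xi+\tau\Big(\frac1n\mathbf 1-\mathbf e_i\Big),\qquad \frac{S'}S=1+O(\tau a/n). \tag{8}$$

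In particular $|\xi'_i|\le1$, $\tau=O(h+|\xi'_i|)$, and $|\xi'_j|\le1/2$ for $j\ne i$.

In (3), link $j$ has $w_j-x'_j=n\gamma\,1_{j=i}-1+O(a)$. The detour arcs contribute $O(n/a)$ in total. Multiplying (3) by ${S'}^2$ and collecting the terms of link $i$, we obtain

$$(1+\xi'_i)^{-2}=\frac{1+O(a)}{n-1}\sum_{j\ne i}(1+\xi'_j)^{-2}+O(a).$$

Expand the summands to second order. We have $\sum_{j\ne i}\xi'_j=-\xi'_i$, and (8) gives $\sum_{j\ne i}{\xi'_j}^2=O(q+\tau^2/n)$. Using (7) and the bound on $\tau$, we find

$$(1+\xi'_i)^{-2}-1=O(a+|\xi'_i|/n).$$

The left-hand side has absolute value at least $\frac34|\xi'_i|$. As $n$ is large,

$$\xi'_i=O(a),\qquad \tau=O(h+a). \tag{9}$$

The component of $\xi$ orthogonal to $\frac1n\mathbf 1-\mathbf e_i$ has squared norm $q-\frac n{n-1}h^2$. On the right-hand side of (8) this component is only multiplied by $1-\sigma$. By (7), (8) and (9), it follows that $q'\le q-h^2+O(a^2)$.

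Next, $S'/10\le s(x')\le S'$. The following magnification therefore multiplies $S'$ by a factor between $1-\theta$ and $1-\theta/20$, and it multiplies $q'$ by $1+O(\theta)$. Also $\theta q\le\theta n^2h^2\le h^2/n$. Altogether,

$$q_{t+1}\le q_t-\tfrac12h_t^2+O(a^2), \tag{10}$$

$$\ln S_{t+1}\le\ln S_t-\theta/20+O(\tau_ta/n). \tag{11}$$

**Summation.** Since $q_0=0$ and $h_t^2\ge q_t/n^2$, inequality (10) gives $q_T=O(n^2a^2)=O(\kappa)\,na$. It also gives $\sum_{t<T}h_t^2=O(a^2T)$. By (9) and the Cauchy-Schwarz inequality,

$$\sum_{t<T}\tau_t=O(aT). \tag{12}$$

As $a^2/n=\kappa^2\theta$, inequality (11) now yields $S_T\le4a\exp(-\theta T/40)$ for small $\kappa$. This completes the induction for (7). Finally, summation by parts with (12) gives

$$\sum_t\sigma_t\le\frac{8a}n\sum_t\tau_t\exp(-\theta t/40)=O\Big(\frac{a^2}{n\theta}\Big)=O(\kappa^2).$$

For small $\kappa$ this is at most $1/2$, and so $\beta\ge1/2$ throughout. ■

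### 4.4 Proof of Theorem 4.4

The construction uses the fact that all commodities share one step-size. A small commodity keeps selecting arcs of tiny capacity, and so it prevents a large commodity from moving.

Let $R$ be a large integer. Choose $N$ of the form $2\cdot4^j$ with $R^4\le N<4R^4$. Let $p$ be the least integer with $3^p>4R$; then $4^p=O(R^{1.3})$. There is a common arc $A$ of capacity 1.

- Commodity 1 has demand 1. It may use $A$, or a *bypass* consisting of $NR$ arcs of capacity $R$ in series.
- Commodity 2 has demand $1/R$. It may use $A$, or any one of $p$ parallel *thin* arcs of capacity $1/N$.

The four terminals are joined to $A$ by uncapacitated arcs. There are $O(R^5)$ arcs. Sending commodity 1 on the bypass and commodity 2 on $A$ shows that $\Gamma^*\ge R$. It thus suffices to prove that $\gamma_\infty=O(1)$.

Let $a_t$ be the slack of $A$ in $v^t$, and let $\Lambda_t=a_t^{-2}$ be its length. Step 0 puts both commodities on $A$. Every other route has length $N$ when empty, so nothing is rerouted while $\Lambda_t=4^{t+2}<N$. At the first remaining iteration $t_0$, we have $\Lambda_{t_0}=2N$.

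We prove by induction that for all $t\ge t_0$:

(A) $w^t$ uses the bypass and a thin arc.

(B) $\sigma_t\le a_t/10$.

(C) In $x^{t+1}$, this thin arc has length between $R\Lambda_t/4$ and $2R\Lambda_t$, and $A$ has the smallest slack.

Assume these statements for the earlier iterations $r$. Then $a_r/2\le a_{r+1}\le0.55a_r$, so $\Lambda_{r+1}/\Lambda_r\in[3,4]$. The step-sizes sum to $O(R^{-2})$. Hence both commodities have share $1-o(1)$ on $A$, as $R\to\infty$. The throughput lies in $[0.9,1.1]$, and the bypass has length at most $1.1N\le0.55\Lambda_t$.

Consider the thin arc selected at iteration $r$. By (C), its slack is then at least $a_rR^{3/2}/2$. Until it is selected again, its slack changes by at most $2a_r$ in total, by (B) and Lemma 4.5(i). Its length therefore stays within a factor 2 of its value in $x^{r+1}$, and so lies in

$$[\,R\Lambda_r/8,\ 4R\Lambda_r\,]. \tag{13}$$

To prove (A), note that some thin arc was not selected in the last $p-1$ iterations. Its length is $N$ if it is unused, and at most $4R\cdot3^{-p}\Lambda_t$ otherwise. In both cases it is shorter than $A$. The bypass is also shorter than $A$.

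To prove (B), we first show that the selected thin arc $i$ has length

$$\ell_i\ge4^{-p}\Lambda_t/2. \tag{14}$$

For $t\le t_0+p$ this follows from $\ell_i\ge N$. Suppose it fails for a larger $t$. By (13), arc $i$ was not selected in the last $p$ iterations, so another thin arc was selected twice in them. At its second selection, that arc had length at least $R\,4^{-p}\Lambda_t/8$. At the same time, arc $i$ had length at most $4\ell_i<2\cdot4^{-p}\Lambda_t$. This contradicts the choice of a shortest path.

By (14), the slack of arc $i$ is at most $a_t\sqrt{2N4^p}$. Its load in $w^t$ is at least $0.9N/R$. Feasibility therefore gives

$$\sigma_t\le\frac{2R}{N}\sqrt{2N4^p}\;a_t=O(R^{-0.35})\,a_t,$$

which implies (B).

To prove (C), measure lengths in $x^{t+1}$. Let $\Lambda'$ be the length of $A$, $\ell'$ that of the bypass, and $\bar\ell$ the mean route length of commodity 2. Let $\beta$ be the share of commodity 1 on $A$. Equation (3) reads

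$$\ell'_i=\bar\ell+R\beta(\Lambda'-\ell').$$

Here $\Lambda_t/1.21\le\Lambda'\le\Lambda_t$, $\ell'\le0.55\Lambda_t$ and $\beta=1-o(1)$. By (13), $0\le\bar\ell\le\Lambda_t+o(1)(\ell'_i+4R\Lambda_t)$. These bounds give $R\Lambda_t/4\le\ell'_i\le2R\Lambda_t$. Every thin arc now has slack $\Omega(R^{3/2}a_t)$, and the bypass is nearly empty, so $A$ has the smallest slack.

The induction is complete, and $\gamma_\infty\le1.1$. ■

### 4.5 Comments on Algorithm FD

(i) The procedure in [FGK73] is used to find a feasible flow for given demands. Rescaling the demands does not change our iterates. So if the demand in $N_7$ is set strictly between $\gamma_\infty$ and 2, a strictly feasible routing exists but Algorithm FD never finds one.

(ii) The theorem of [BR02] is unaffected, because the inner loop there is not limited to a fixed number of deviations. Theorem 4.1 shows that, with shortest path deviations and a fixed rate, no such limit could work.

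(iii) The first assertion of Theorem 4.1 does not use that the paths are shortest. Lemma 4.6 needs only $\langle y',w-x'\rangle\le0$. The assertion therefore holds for any choice of unsplit flows $w^t$, and any step-sizes that do not pass the minimizer of the line search.

(iv) By Theorem 4.3(ii), a fixed rate $\theta\le m^{-3}$ that guarantees error $\epsilon$ on all networks with $m\ge m_0$ arcs must be $O(\epsilon^2/m)$. On a single arc, the error after $t$ iterations is $(1-\theta)^t/2$. For such rates, the factor $\epsilon^{-2}\log(1/\epsilon)$ in our iteration bound is thus best possible. The bound remains weaker than those of [F00] and [GK07] in its dependence on the size of the network.

(v) We have not determined the worst-case loss for $\theta>m^{-3}$. For $\theta=1/2$, the worst ratio $\gamma_\infty/\Gamma^*$ lies between $1/(2m)$ and $O(m^{-1/5})$.

### 4.6 Computational outlook

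Stalling can look like convergence, since the throughput settles and some arcs become saturated. The bound $\Gamma^*\le\gamma Y/\langle y,w\rangle$ is available at every iteration without additional shortest path computations, and it is a safer basis for termination.

The repair is small. Rates such as $\theta_t=(t+4)^{-1/2}$ satisfy Theorem 4.2, keep one deviation per magnification, and do not depend on $\epsilon$. We have run no experiments, and it remains to be seen which admissible schedule performs best on practical networks.

## References

[BR02] D. Bienstock and O. Raskina, Asymptotic analysis of the flow deviation method for the maximum concurrent flow problem, *Math. Programming* **91** (2002), 479–492. Also CORC Report 2000-02.

[CBP21] A. Carderera, M. Besançon and S. Pokutta, Scalable Frank-Wolfe on generalized self-concordant functions via simple steps, arXiv:2105.13913.

[CC68] M.D. Canon and C.D. Cullum, A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm, *SIAM J. Control* **6** (1968), 509–516.

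[DK26] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805.

[F00] L. Fleischer, Approximating fractional multicommodity flow independent of the number of commodities, *SIAM J. Discrete Math.* **13** (2000), 505–520.

[FGK73] L. Fratta, M. Gerla and L. Kleinrock, The flow deviation method: an approach to store-and-forward communication network design, *Networks* **3** (1973), 97–133.

[FGK14] L. Fratta, M. Gerla and L. Kleinrock, Flow Deviation: 40 years of incremental flows for packets, waves, cars and tunnels, *Computer Networks* **66** (2014), 18–31.

[FW56] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Res. Logistics Quarterly* **3** (1956), 95–110.

[GK07] N. Garg and J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, *SIAM J. Computing* **37** (2007), 630–652.

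[GM86] J. Guélat and P. Marcotte, Some comments on Wolfe's 'away step', *Math. Programming* **35** (1986), 110–119.

[Ma97] W.F. Mascarenhas, The affine scaling algorithm fails for stepsize 0.999, *SIAM J. Optimization* **7** (1997), 34–46.

[Md10] A. Mądry, Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms, *Proc. 42nd ACM Symp. on Theory of Computing* (2010), 121–130.

[PST95] S. Plotkin, D.B. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Math. Oper. Res.* **20** (1995), 257–301.

[R01] O. Raskina, Ph.D. Dissertation, Dept. of IEOR, Columbia University, as cited in [BR02].

[SM90] F. Shahrokhi and D.W. Matula, The maximum concurrent flow problem, *Journal of the ACM* **37** (1990), 318–334.

[TM95] T. Tsuchiya and M. Muramatsu, Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems, *SIAM J. Optimization* **5** (1995), 525–551.

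[W72] P. Wolfe, On the convergence of gradient methods under constraint, *IBM J. Res. Develop.* **16** (1972), 407–411.

[ZF23] R. Zhao and R.M. Freund, Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier, *Math. Programming* **199** (2023); arXiv:2010.08999.
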